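# The Price of the Adversary in Private Min-Max Optimization: Regret with a Curator, Dimension without One

Claude

*Autonomous unpublished manuscript*

## Abstract

Min-max optimization trains a model $x\in\mathbb R^{d_1}$ against an adversary $y$, and usually only the model is published. Private gradient methods nevertheless perturb both players and pay for both dimensions. We determine when this is necessary. For losses convex in $x$, we give an $(\varepsilon,\delta)$-differentially private mechanism whose excess empirical risk on $N$ records is at most $10\,d_1R/(N\varepsilon)$. Up to a factor of two, $R$ is the sum of the two players' optimal average regrets over $\lceil d_1/\log(1/\delta)\rceil$ rounds. The bound holds in every geometry and needs no smoothness. The adversary may be infinite-dimensional, and it need not be concave. Against an $\ell_q$ adversary with $q\ge2$, the rate is $d_1^{1-1/q}\log^{1/q}(1/\delta)/(N\varepsilon)$, which we prove optimal up to a constant. We then show that decentralization destroys this independence from the dual dimension $d_2$. With $m\ge2$ agents holding $n$ records each, every $\rho$-zCDP protocol has error $\Omega(\min\{1,\sqrt{d_2/(m\rho)}/n\})$, even when the model is a single number.

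## 1 Introduction

Distributionally robust learning, fairness constraints and generative modeling are all min-max problems. The dual variable weights subpopulations or selects a test function. It can be far larger than the model, and it is discarded after training.

Quan et al. [1] recently proposed DPMixSGD for decentralized min-max learning with differential privacy (DP). They treat the two players symmetrically for privacy. Their algorithm outputs only $x$, yet its error contains the term $\sigma_x^2d_1+\sigma_y^2d_2$. The known optimal rates for private saddle points also involve the total dimension [2, 3]. This leaves a basic question: *what does the adversary add to the cost of privately learning the model?* Three difficulties arise.

- The objective $\max_y F(x,y)$ is not an average over records. One record can change the best response, and hence the gradient of the objective, by a constant.
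- Regularizing the adversary with strength $\mu$ stabilizes it at the price of bias $\mu$. The usual sensitivity bounds then lose a factor $1/\mu$, and the $1/N$ rate is lost.
- A curator can compute the best response in secret. Agents with non-IID data may have to communicate to find it.

Our contributions are as follows.

- **A universal upper bound.** With a curator, the adversary enters only through its online regret, at a horizon set by the *model's* dimension (Theorems 1 and 2). In particular, a Hilbert-space adversary costs only a constant factor over private minimization. Theorem 3 gives population and nonconvex versions.
- **Matching lower bounds.** Against $\ell_q$ adversaries, the bound is optimal simultaneously in $d_1$, $N$, $\varepsilon$ and $\delta$ (Theorem 4). The adversary's geometry sets the exponent of the model's dimension.
- **The cost of decentralization.** Without a curator, the dual dimension is unavoidable under any amount of interaction (Theorem 5). So is it for a curator who uses only Gaussian-noised sums.

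## 2 Related works

### 2.1 Decentralized min-max optimization

DPMixSGD [1] adds local noise to the variance-reduced method of Xian et al. [4]. For convex minimization, Lowy and Razaviyayn [5] show that removing the curator multiplies the privacy error by about $\sqrt m$. Theorem 5 shows that the corresponding factor for min-max problems is unbounded, already for $m=2$. Its proof uses the product structure of transcripts, as in the two-party lower bounds of McGregor et al. [6]. It also uses Feldman's encoding of a large table in a convex function [7].

### 2.2 Differential privacy

Yang et al. [2] analyze private gradient descent ascent. Bassily, Guzmán and Menart [3] obtain near-optimal strong duality gaps in $\ell_p/\ell_q$ geometries with $p,q\in[1,2]$. Zhang et al. [8] treat nonconvex-strongly-concave losses. These bounds all depend polynomially on $d_2$. González et al. [9] obtain nearly dimension-free bounds for smooth $\ell_1/\ell_1$ games, at slower rates in $N$.

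Two works are closest to ours. Zhou and Bassily [10] minimize worst-group risk by a phased method that perturbs only the model. Lowy and Liu [11] remove the inner dimension in bilevel optimization, and their $\sqrt{d_1}$ bound requires smoothness and strong convexity of the inner problem. Table 1 compares the guarantees.

**Table 1.** Privacy error with a curator and a Euclidean model, omitting logarithms.

| Method | Adversary | Error |
|---|---|---|
| Gradient methods [2, 3] | concave, Euclidean | $\sqrt{d_1+d_2}/(N\varepsilon)$ |
| Exponential mechanism [12] | arbitrary, bounded | $d_1/(N\varepsilon)$ |
| Zhou and Bassily [10] | weights on groups of size $n$ | $\sqrt{d_1}/(n\varepsilon)$ |
| Lowy and Liu [11] | smooth, $\mu$-strongly concave | $\sqrt{d_1}/(\mu N\varepsilon)$ |
| **This paper** | any with average regret $O(T^{-1/2})$ | $\sqrt{d_1}/(N\varepsilon)$ |
| **This paper** | any with average regret $O(T^{-1/q})$, $q\ge2$ | $d_1^{1-1/q}/(N\varepsilon)$ |

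Our algorithm is a regularized exponential mechanism, as developed for minimization by Gopi et al. [13]. Their analysis needs neighboring objectives to differ by a function with a small Lipschitz constant, which fails here. Our regularizer is a single-scale form of Pisier's martingale construction [14], used for online learning by Srebro et al. [15]. Combining uniform convexity with the Prékopa–Leindler inequality goes back to Maurey [16] and Bobkov and Ledoux [17]. The new step is Lemma 3, which bounds the Rényi divergence through the inner maximization.

## 3 Problem Formulation and Motivation

### 3.1 Problem formulation

Let $\mathcal X\subset\mathbb R^{d_1}$ be compact and convex with nonempty interior. Let $\mathcal Y$ be a convex subset of a real vector space of dimension $d_2\le\infty$. For a dataset $D=(z_1,\dots,z_N)$, put

$$F_D(x,y)=\frac1N\sum_{i=1}^N f(x,y;z_i),\qquad \Phi_D(x)=\sup_{y\in\mathcal Y}F_D(x,y).$$

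The *excess risk* of an output $\hat x$ is $\mathbb E\,\Phi_D(\hat x)-\inf\Phi_D$. For a distribution $P$, define $F_P$ and $\Phi_P$ by replacing the average with an expectation. Logarithms are natural, and $\Lambda=\log(1/\delta)$.

**Definition 1.** Two datasets are adjacent if they differ in one record. An algorithm with output law $\nu_D$ is $(\varepsilon,\delta)$-DP if $\nu_D(O)\le e^\varepsilon\nu_{D'}(O)+\delta$ for all adjacent $D,D'$ and all events $O$. It is $\rho$-zCDP [18] if the Rényi divergences satisfy $\mathrm D_\beta(\nu_D\|\nu_{D'})\le\beta\rho$ for all adjacent $D,D'$ and all $\beta>1$.

**Definition 2.** In a *decentralized protocol*, $m$ agents hold $n$ records each, so $N=mn$. They exchange messages for any finite number of rounds. Each message depends on the sender's data, its independent private coins, and the transcript so far. Public coins and the output are part of the transcript. The protocol is private if its transcript is.

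### 3.2 Motivating applications

- **Subgroup-robust learning.** A clinical model may have to perform well on $K$ overlapping subpopulations, with $K$ exponential in the number of attributes. The dual variable then has $K$ coordinates. Our bound grows as $\sqrt{\log K}$.
- **Fitting against test functions.** Fitting $d_1$ mixture weights in maximum mean discrepancy is a game against the unit ball of a Hilbert space. Here $d_2=\infty$, and our bound remains $O(\sqrt{d_1\Lambda}/(N\varepsilon))$ for a bounded kernel.

## 4 Solution Approach

### 4.1 Preliminaries

Each set $\mathcal K\in\{\mathcal X,\mathcal Y\}$ comes with a nonempty symmetric set $\mathcal G_{\mathcal K}$ of linear functionals, uniformly bounded on $\mathcal K$. It defines the seminorm $\|u\|_{\mathcal K}=\sup_{g\in\mathcal G_{\mathcal K}}g(u)$. Typically $\mathcal G_{\mathcal K}$ is a ball of gradients.

The *sequential Rademacher complexity* of $\mathcal K$ is

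$$R_{\mathcal K}(T)=\sup_{g_1,\dots,g_T}\ \mathbb E\sup_{u\in\mathcal K}\frac1T\sum_{t=1}^T\xi_t\,g_t(u).$$

Here the $\xi_t$ are independent uniform signs, and $g_t\in\mathcal G_{\mathcal K}$ may depend on $\xi_1,\dots,\xi_{t-1}$. It is within a factor of two of the minimax average regret of online linear optimization over $\mathcal K$ with losses in $\mathcal G_{\mathcal K}$ [19].

Write $u_\gamma=(1-\gamma)u_0+\gamma u_1$. We call a function $\varphi$ on $\mathcal K$ *$(a,c)$-convex* if, for all $u_0,u_1\in\mathcal K$ and $\gamma\in[0,1]$,

$$(1-\gamma)\varphi(u_0)+\gamma\varphi(u_1)-\varphi(u_\gamma)\ \ge\ \gamma(1-\gamma)\big(a\|u_1-u_0\|_{\mathcal K}-c\big).\tag{1}$$

Adding a convex function preserves this property. A $\mu$-strongly convex function is $(a,a^2/(2\mu))$-convex for every $a>0$.

To build a regularizer, consider finite binary trees whose internal nodes have two children and a label in $\mathcal G_{\mathcal K}$. Leaves may lie at different depths. A uniform random walk from the root takes signs $\xi_1,\dots,\xi_\tau$, meets labels $g_1,\dots,g_\tau$, and stops at a leaf. Given $a>0$ and $T$, define, for $\theta$ in the span of $\mathcal G_{\mathcal K}$,

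$$U(\theta)=\sup_{\text{trees}}\mathbb E\Big[\sup_{u\in\mathcal K}\Big(\theta+a\sum_{t\le\tau}\xi_tg_t\Big)(u)-aR_{\mathcal K}(T)\,\tau\Big],\qquad r_{\mathcal K}(u)=\sup_\theta\{\theta(u)-U(\theta)\}.\tag{2}$$

### 4.2 DP with a hidden adversary

**Algorithm 1 (MaxGibbs).** The inputs are $D$, $\varepsilon$ and $\delta$.

1. Set $T=\lceil d_1/\Lambda\rceil$ and $R=R_{\mathcal X}(T)+R_{\mathcal Y}(T)$, assumed positive.
2. Set $\beta=1+2\Lambda/\varepsilon$, $a=\beta/N$ and $k=N\varepsilon/(4R)$.
3. If $d_1\ge\Lambda$, take $r_{\mathcal X}$ and $r_{\mathcal Y}$ from (2). Otherwise set both to zero.
4. Output $\hat x\in\mathcal X$ with density proportional to $e^{-k\Psi_D(x)}$, where
$$\Psi_D(x)=r_{\mathcal X}(x)+\sup_{y\in\mathcal Y}\{F_D(x,y)-r_{\mathcal Y}(y)\}.$$

The dual variable is neither perturbed nor released. The temperature is set as though the score had sensitivity $R/N$, which can be much smaller than its true sensitivity.

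## 5 Theoretical Analysis

All proofs are in the appendices.

### 5.1 Accuracy analysis

**Assumption 1.** Each $f(\cdot,\cdot\,;z)$ is bounded, convex in $x$ and concave in $y$.

**Assumption 2.** For all records $z,z'$, the difference $f(\cdot,\cdot\,;z)-f(\cdot,\cdot\,;z')$ is $1$-Lipschitz in $x$ for $\|\cdot\|_{\mathcal X}$ and in $y$ for $\|\cdot\|_{\mathcal Y}$.

*Remark.* Lipschitz constants are absorbed into the seminorms. Nonconcave adversaries are covered as follows. Suppose the adversary chooses $\alpha$ from an arbitrary set and the losses are uniformly bounded. Let $\mathcal Y$ be the finitely supported distributions over $\alpha$, and extend $f$ linearly. This leaves $\Phi_D$ unchanged. Let $\mathcal G_{\mathcal Y}$ consist of the functions $\alpha\mapsto f(x,\alpha;z)-f(x,\alpha;z')$, over all $x,z,z'$. Both conditions on $y$ then hold automatically.

**Theorem 1.** *Let Assumptions 1 and 2 hold, and let $0<\varepsilon\le\log(1/\delta)$. For every dataset, Algorithm 1 satisfies*

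$$\mathbb E\,\Phi_D(\hat x)-\inf\Phi_D\ \le\ \frac{10\,d_1}{N\varepsilon}\big(R_{\mathcal X}(T)+R_{\mathcal Y}(T)\big),\qquad T=\Big\lceil\frac{d_1}{\log(1/\delta)}\Big\rceil .$$

**Table 2.** Consequences when $\mathcal X$ is the Euclidean unit ball and $d_1\ge\Lambda$.

| Adversary | Bound on $R_{\mathcal Y}(T)$ | Order of excess risk |
|---|---|---|
| Hilbert unit ball | $T^{-1/2}$ | $\sqrt{d_1\Lambda}/(N\varepsilon)$ |
| $\ell_q$ unit ball, $2\le q\le\infty$ | $T^{-1/q}$ | $d_1^{1-1/q}\Lambda^{1/q}/(N\varepsilon)$ |
| $K\ge2$ arbitrary strategies, losses in $[0,1]$ | $\sqrt{2\log K/T}$ | $\sqrt{d_1\Lambda\log K}/(N\varepsilon)$ |

*Remark.* For the first two rows, let $1/p+1/q=1$ and iterate $\mathbb E_\xi\|v+\xi g\|^p\le\|v\|^p+\|g\|^p$ in the dual norm. The third row is the maximal inequality for sub-Gaussian variables.

### 5.2 Privacy analysis

**Theorem 2.** *Under Assumptions 1 and 2, Algorithm 1 is $(\varepsilon,\delta)$-DP.*

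With strong convexity, the same argument controls every Rényi order at once. Below, the oscillation of a function is its supremum minus its infimum.

**Theorem 3.** *Each of the following guarantees is achieved by a $\rho$-zCDP algorithm.*

*(a) Let Assumptions 1 and 2 hold. Suppose $\mathcal X$ and $\mathcal Y$ carry $1$-strongly convex functions whose oscillations sum to $\Theta$. Then the excess risk is at most $2\sqrt{\Theta d_1/\rho}\,/N$.*

*(b) Let $\mathcal X$ be the Euclidean unit ball. Let $\mathcal Y$ be closed and bounded in a Banach space, and carry a continuous $1$-strongly convex function of oscillation at most $\Theta$, where $\Theta\ge1$. Let $f$ be convex-concave and $1$-Lipschitz in each variable. Given $N\ge2$ i.i.d. records from $P$,*

$$\mathbb E\,\Phi_P(\hat x)-\min\Phi_P=O\Big(\sqrt\Theta\Big[\frac{\log N}{\sqrt N}+\frac{\sqrt{d_1}\log^{3/2}N}{N\sqrt\rho}\Big]\Big).$$

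*(c) Let Assumption 2 hold with the Euclidean norm on $\mathcal X$. Let $f$ be bounded, continuous and $\ell$-weakly convex in $x$, and $\mu$-strongly concave in $y$. Put $\kappa=1+\ell/\mu$, and suppose $\Phi_D(x_0)-\min\Phi_D\le\Delta$ for a given $x_0$. The Moreau envelope $\bar\Phi(x)=\min_{x'\in\mathcal X}\{\Phi_D(x')+\ell\|x'-x\|^2\}$ satisfies*

$$\mathbb E\|\nabla\bar\Phi(\hat x)\|^2=O\Big(\frac{\sqrt{\kappa\ell\Delta d_1}}{N\sqrt\rho}+\frac{\kappa d_1}{N^2\rho}\Big).$$

*Remark.* None of these bounds involves $d_2$. Part (c) concerns the nonconvex-strongly-concave setting of [1], here with a curator.

### 5.3 Lower bounds

In this subsection, $c$ and $C$ denote positive absolute constants.

**Theorem 4.** *Let $2\le q\le\infty$, $\varepsilon\le1$, $\delta\le\min\{\varepsilon^2,e^{-16}\}$ and $\Lambda\le d_1\le\min\{d_2,N\varepsilon\}$. Let $\mathcal X$ be the Euclidean unit ball and $\mathcal Y$ the $\ell_q$ unit ball. There is a convex-concave loss, $1$-Lipschitz in each variable, for which every $(\varepsilon,\delta)$-DP algorithm has, on some dataset, excess risk at least*

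$$c\,\frac{d_1^{1-1/q}\Lambda^{1/q}}{N\varepsilon}.$$

*Remark.* This matches Table 2. In the construction, differences of losses do not depend on $x$, so the whole cost is due to the adversary.

**Theorem 5.** *Let $\mathcal X=[0,1]$, and let $\mathcal Y$ be the Euclidean unit ball of finite dimension $d_2\ge C$. In each case below there is a convex-concave loss, $2$-Lipschitz in each variable, on which every decentralized protocol has at least the stated worst-case excess risk.*

*(a) For $m\ge2$, any $n$, and $\rho$-zCDP with $\rho\le1$:*
$$c\min\Big\{1,\frac{\sqrt{d_2}}{n\sqrt{m\rho}}\Big\}.$$

*(b) For $m=2$ and $(\varepsilon,\delta)$-DP with $\varepsilon\le1$, $\delta\le(\varepsilon/(2d_2))^{C}$ and $\Lambda\le d_2\le n\varepsilon$:*
$$c\,\frac{\sqrt{d_2\Lambda}}{n\varepsilon}.$$

*Remark (tightness).* Let each agent publish its gradient in each of $H$ rounds, with Gaussian noise of variance $O(H/(n^2\rho))$ per coordinate. For large $H$, averaged projected descent ascent [20] has error $O(\sqrt{d_1+d_2}/(n\sqrt{m\rho}))$. This matches (a), and it matches (b) with $\rho$ of order $\varepsilon^2/\Lambda$. A curator achieves $O(\sqrt{d_1}/(mn\sqrt\rho))$ by Theorem 3(a).

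*Remark (noisy gradients are not enough).* Suppose a curator accesses the data only through adaptively chosen sums with Gaussian noise, with per-step zCDP budgets adding to $\rho\le1/2$. Two agents can simulate it, each holding half the data and adding half the variance. Their transcript is $2\rho$-zCDP. By (a), every such method has worst-case error $\Omega(\min\{1,\sqrt{d_2/\rho}/N\})$, whatever variance reduction it uses.

## 6 Conclusion

The two players of a private min-max problem do not cost the same. A curator pays for the model's dimension and the adversary's regret. Agents without a curator must also pay for the adversary's dimension.

Some limits remain. The general regularizer (2) is not claimed to be efficiently computable. Theorem 1 is optimal for the families in Theorem 4, but not for every individual adversary. Theorem 3(b) loses logarithms, and we do not claim that Theorem 3(c) is optimal.

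## A Proof of accuracy

### A.1 Basic lemmas

**Lemma 1.** *The function $r_{\mathcal K}$ in (2) is convex, takes values in $[-aTR_{\mathcal K}(T),0]$ on $\mathcal K$, and is $(a,2aR_{\mathcal K}(T))$-convex.*

*Proof.* Write $r=r_{\mathcal K}$, $\bar R=R_{\mathcal K}(T)$ and $\sigma(\theta)=\sup_{u\in\mathcal K}\theta(u)$.

Fix a tree and cut the walk into blocks of $T$ steps. A block that ends early at a leaf can be completed with arbitrary labels. By Jensen's inequality, this only increases the expected value of $\sigma$ on its sum. So, conditionally on being entered, each block contributes at most $T\bar R$. Since $\sigma$ is subadditive,

$$\mathbb E\,\sigma\Big(\sum_{t\le\tau}\xi_tg_t\Big)\le T\bar R\ \mathbb E\lceil\tau/T\rceil\le\bar R\,(\mathbb E\tau+T).$$

Together with the one-node tree, this gives $\sigma(\theta)\le U(\theta)\le\sigma(\theta)+aT\bar R$. Hence $-aT\bar R\le r\le0$ on $\mathcal K$. Both $U$ and $r$ are suprema of convex functions, so they are convex.

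Fix $\theta$ and $g\in\mathcal G_{\mathcal K}$, and put $\varphi(s)=U(\theta+sag)-U(\theta)$. Joining two trees below a new root labeled $g$ shows that $\varphi(1)+\varphi(-1)\le2a\bar R$. Since $\varphi$ is convex and $\varphi(0)=0$,

$$(1-\gamma)\varphi(-\gamma)+\gamma\varphi(1-\gamma)\le\gamma(1-\gamma)\big(\varphi(-1)+\varphi(1)\big)\le2\gamma(1-\gamma)a\bar R.$$

Use the functional $\theta-\gamma ag$ in the definition of $r(u_0)$, and $\theta+(1-\gamma)ag$ in that of $r(u_1)$. This gives

$$(1-\gamma)r(u_0)+\gamma r(u_1)\ge\theta(u_\gamma)-U(\theta)+\gamma(1-\gamma)\big(a\,g(u_1-u_0)-2a\bar R\big).$$

Taking the supremum over $\theta$ and $g$ proves (1). ∎

The next lemma is standard; see [13].

**Lemma 2.** *Let $\Psi$ be bounded and convex on $\mathcal X$, and let $\hat x$ have density proportional to $e^{-k\Psi}$. Then $\mathbb E\Psi(\hat x)\le\inf\Psi+d_1/k$.*

*Proof.* Let $Z=\int_{\mathcal X}e^{-k\Psi}$, and fix $x_0\in\mathcal X$ and $t\in(0,1)$. Restrict the integral to $(1-t)x_0+t\mathcal X$. Convexity and Jensen's inequality give

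$$Z\ge t^{d_1}\int_{\mathcal X}e^{-k(1-t)\Psi(x_0)-kt\Psi(x)}dx\ge t^{d_1}Z\exp\big(k(1-t)(\mathbb E\Psi(\hat x)-\Psi(x_0))\big).$$

Take logarithms, divide by $k(1-t)$, and let $t\to1$. ∎

### A.2 Proof of Theorem 1

The function $\Psi_D$ is bounded and convex. By Lemma 2, its expected suboptimality is at most $d_1/k=4d_1R/(N\varepsilon)$. If $d_1<\Lambda$, then $\Psi_D=\Phi_D$ and we are done.

Otherwise, Lemma 1 shows that $\Psi_D-\Phi_D$ has oscillation at most $aTR$. Since $\beta\le3\Lambda/\varepsilon$ and $\Lambda T\le2d_1$, this is at most $6d_1R/(N\varepsilon)$. Adding the two terms proves the theorem. ∎

## B Proof of privacy guarantee

We use the Prékopa–Leindler inequality. It states that if $\gamma\in(0,1)$ and nonnegative measurable functions on $\mathbb R^{d_1}$ satisfy $p(x_\gamma)\ge p_0(x_0)^{1-\gamma}p_1(x_1)^\gamma$ for all $x_0,x_1$, then $\int p\ge(\int p_0)^{1-\gamma}(\int p_1)^\gamma$.

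**Lemma 3.** *Let $\beta>1$, $L>0$ and $a=\beta L$. Let $F_0,F_1$ be bounded functions on $\mathcal X\times\mathcal Y$ such that:*

- *$h=F_1-F_0$ is $L$-Lipschitz in each variable;*
- *each $F_1(\cdot,y)$ is convex and $(a,c_{\mathcal X})$-convex;*
- *each $-F_1(x,\cdot)$ is $(a,c_{\mathcal Y})$-convex.*

*Let $\nu_i$ have density proportional to $\exp(-k\sup_yF_i(x,y))$ on $\mathcal X$. Then*

$$\mathrm D_\beta(\nu_1\|\nu_0)\le k(c_{\mathcal X}+c_{\mathcal Y})/\beta.$$

*In particular, if $F_1$ is $\lambda$-strongly convex in $x$ and $\mu$-strongly concave in $y$, then for every $\beta>1$,*

$$\mathrm D_\beta(\nu_1\|\nu_0)\le\frac{\beta kL^2}{2}\Big(\frac1\lambda+\frac1\mu\Big).\tag{3}$$

*Proof.* We extrapolate beyond $F_1$. For $t\in\{0,1,\beta\}$, let

$$F_t=F_0+th,\qquad\Psi_t(x)=\sup_yF_t(x,y),\qquad Z_t=\int_{\mathcal X}e^{-k\Psi_t}.$$

Each $\Psi_t$ is bounded and is lower semicontinuous on the interior of $\mathcal X$, so $Z_t$ is well defined. We need no convexity of $F_\beta$.

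Put $\gamma=1/\beta$, so that $\gamma a=L$ and $\gamma(\beta-1)=1-\gamma$. For any $w_0,w_1\in\mathcal X\times\mathcal Y$,

$$(1-\gamma)F_0(w_0)+\gamma F_\beta(w_1)=(1-\gamma)F_1(w_0)+\gamma F_1(w_1)+(1-\gamma)\big(h(w_1)-h(w_0)\big).\tag{4}$$

We apply this identity once for each player.

*The adversary.* Take $w_i=(x,y_i)$. By (1), the right side of (4) is at most

$$F_1(x,y_\gamma)-\gamma(1-\gamma)\big(a\|y_1-y_0\|_{\mathcal Y}-c_{\mathcal Y}\big)+(1-\gamma)L\|y_1-y_0\|_{\mathcal Y}.$$

The two seminorm terms cancel. Take suprema over $y_0,y_1$ and multiply by $\beta$ to get

$$\beta\Psi_1(x)-(\beta-1)\Psi_0(x)\ge\Psi_\beta(x)-(1-\gamma)c_{\mathcal Y}.\tag{5}$$

*The model.* Take $w_i=(x_i,y)$. By the same cancellation, the right side of (4) is at least $F_1(x_\gamma,y)-\gamma(1-\gamma)c_{\mathcal X}$. Taking the supremum over $y$ gives

$$\Psi_1(x_\gamma)\le(1-\gamma)\Psi_0(x_0)+\gamma\Psi_\beta(x_1)+\gamma(1-\gamma)c_{\mathcal X}.$$

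Apply the Prékopa–Leindler inequality and raise the result to the power $\beta$:

$$Z_0^{\beta-1}Z_\beta\le e^{k(1-\gamma)c_{\mathcal X}}Z_1^\beta.\tag{6}$$

Using (5) and then (6),

$$e^{(\beta-1)\mathrm D_\beta(\nu_1\|\nu_0)}=\frac{Z_0^{\beta-1}}{Z_1^\beta}\int_{\mathcal X}e^{-k(\beta\Psi_1-(\beta-1)\Psi_0)}\le\frac{Z_0^{\beta-1}Z_\beta}{Z_1^\beta}\,e^{k(1-\gamma)c_{\mathcal Y}}\le e^{k(1-\gamma)(c_{\mathcal X}+c_{\mathcal Y})}.$$

Since $(1-\gamma)/(\beta-1)=1/\beta$, the first claim follows. For (3), take $c_{\mathcal X}=a^2/(2\lambda)$ and $c_{\mathcal Y}=a^2/(2\mu)$. ∎

**Proof of Theorem 2.** Let $D,D'$ be adjacent. If $d_1\ge\Lambda$, apply Lemma 3 to $F_1=F_D+r_{\mathcal X}-r_{\mathcal Y}$ and $F_0=F_{D'}+r_{\mathcal X}-r_{\mathcal Y}$, with $L=1/N$. Lemma 1 gives $c_{\mathcal X}+c_{\mathcal Y}=2aR$, so

$$\mathrm D_\beta(\nu_D\|\nu_{D'})\le2kR/N=\varepsilon/2.$$

A Rényi bound $\varepsilon'$ at order $\beta$ implies $(\varepsilon'+\Lambda/(\beta-1),\delta)$-DP [21]. Here $\Lambda/(\beta-1)=\varepsilon/2$.

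If $d_1<\Lambda$, then $T=1$, and $R_{\mathcal K}(1)$ is half the diameter of $\mathcal K$. Hence $F_D-F_{D'}$ has oscillation at most $2R/N$, and so does $\Phi_D-\Phi_{D'}$. The log density ratio is therefore at most $2kR/N\le\varepsilon$. ∎

**Proof of Theorem 3(a).** In step 4 of Algorithm 1, use $\mu$ times the given functions as regularizers, and set $k=\rho\mu N^2$. By (3), the output is $\rho$-zCDP. By Lemma 2, its excess risk is at most $d_1/(\rho\mu N^2)+\mu\Theta$. Optimize over $\mu$. ∎

**Proof of Theorem 3(b).** We use the localization scheme of [22, 10], with Gibbs sampling in each phase. Let $r$ be the given function on $\mathcal Y$. Form $H=\lceil\log_2N\rceil$ disjoint batches $D_t$ of size $N_0=\lfloor N/H\rfloor$. Put $x_0=0$, $\lambda_t=2^t\mu$ and $k=\rho\mu N_0^2/4$. In phase $t$, sample $x_t$ with density proportional to $\exp(-k\sup_yG_t(x,y))$, where

$$G_t(x,y)=F_{D_t}(x,y)+\tfrac{\lambda_t}2\|x-x_{t-1}\|^2-\mu r(y).$$

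Each record enters at most one phase. By (3) with $L=2/N_0$, the output $x_H$ is $\rho$-zCDP.

Condition on $x_{t-1}$. Let $G_t^P$ be $G_t$ with $F_P$ in place of $F_{D_t}$. Let $(\tilde x,\tilde y)$ and $(x_t^*,y_t^*)$ be the saddle points of $G_t$ and $G_t^P$. They exist by the minimax theorem, strong concavity and completeness.

Suppose that replacing one record moves $\tilde x$ by distance $u$ and $\tilde y$ by distance $v$. Adding the saddle inequalities of the two problems gives $\lambda_tu^2+\mu v^2\le2(u+v)/N_0$. Hence $u+v\le4/(\mu N_0)$.

We have $G_t(\tilde x,y_t^*)-G_t(x_t^*,\tilde y)\le0$. Exchanging each record with an independent copy shows that replacing $G_t$ by $G_t^P$ changes the expectation of this difference by at most $4/(\mu N_0)$. Therefore

$$\tfrac{\lambda_t}2\mathbb E\|\tilde x-x_t^*\|^2\le\mathbb E\big[G_t^P(\tilde x,y_t^*)-G_t^P(x_t^*,\tilde y)\big]\le\frac4{\mu N_0}.$$

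Lemma 2 and strong convexity give $\frac{\lambda_t}2\mathbb E\|x_t-\tilde x\|^2\le d_1/k$. With $E=d_1/k+4/(\mu N_0)$, we obtain

$$\lambda_t\,\mathbb E\|x_t-x_t^*\|^2\le4E.$$

Let $\Phi^\mu=\sup_y(F_P-\mu r)$, and let $x_0^*$ minimize it. By optimality of $x_t^*$,

$$\Phi^\mu(x_t^*)-\Phi^\mu(x_{t-1}^*)\le\tfrac{\lambda_t}2\|x_{t-1}^*-x_{t-1}\|^2.$$

The right side is at most $4\mu$ for $t=1$, and at most $4E$ in expectation for $t\ge2$. Since $\Phi^\mu$ is $1$-Lipschitz and $\lambda_H\ge N\mu$,

$$\mathbb E[\Phi^\mu(x_H)-\Phi^\mu(x_H^*)]\le\sqrt{4E/\lambda_H}\le E+1/\lambda_H\le2E.$$

Summing, and adding the bias $\mu\Theta$, the population excess risk is at most

$$(4+\Theta)\mu+\frac{16H}\mu\Big(\frac{d_1}{\rho N_0^2}+\frac1{N_0}\Big).$$

Optimize over $\mu$. ∎

**Proof of Theorem 3(c).** For $t=0,\dots,H-1$, sample $x_{t+1}$ with density proportional to $\exp(-k(\Phi_D(x)+\ell\|x-x_t\|^2))$, where $k=2\rho\ell N^2/(\kappa H)$. The underlying saddle function is $\ell$-strongly convex and $\mu$-strongly concave. By (3) and composition, the sequence is $\rho$-zCDP.

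Let $p_t$ minimize $\Phi_D(x)+\ell\|x-x_t\|^2$, so that $\nabla\bar\Phi(x_t)=2\ell(x_t-p_t)$. Lemma 2 and strong convexity give

$$\mathbb E[\Phi_D(x_{t+1})\mid x_t]\le\Phi_D(x_t)-\tfrac\ell2\|x_t-p_t\|^2+d_1/k.$$

Output a uniformly random one of $x_0,\dots,x_{H-1}$. Summing over $t$ gives

$$\mathbb E\|\nabla\bar\Phi(\hat x)\|^2\le\frac{8\ell\Delta}H+\frac{4\kappa d_1H}{\rho N^2}.$$

Take $H=\lceil N\sqrt{\rho\ell\Delta/(\kappa d_1)}\rceil$. ∎

## C Proof of the lower bounds

We use two standard facts.

- By the Gilbert–Varshamov bound, $\{\pm1\}^w$ contains a code of size $K\ge e^{w/8}$ with pairwise Hamming distances at least $w/4$.
- If two datasets differ in $s$ records, $(\varepsilon,\delta)$-DP gives the parameters $(s\varepsilon,\,se^{s\varepsilon}\delta)$, and $\rho$-zCDP gives KL divergence at most $s^2\rho$ [18].

### C.1 Proof of Theorem 4

We apply a packing argument [23] in many blocks at once. Let $1/p+1/q=1$, and set

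$$w=\lfloor\Lambda\rfloor\ge16,\qquad B=\lfloor d_1/w\rfloor,\qquad s=\lfloor w/(16\varepsilon)\rfloor.$$

Use only the first $Bw$ coordinates of $x$ and $y$, divided into $B$ blocks. Scale the code by $w^{-1/p}$. Its words then have $\ell_p$ norm $1$ and pairwise $\ell_p$ distances at least $1/2$.

Draw independent uniform codewords $v_1,\dots,v_B$. The dataset contains $s$ copies of each $v_t$, placed in block $t$, and zeros otherwise. This is possible because $Bs\le N$. Take

$$f(x,y;z)=\tfrac12\langle y,\,z-\zeta x\rangle,\qquad\zeta=\tfrac sN\sqrt{Bw}\,w^{-1/p}.$$

For $\|x\|_2\le1$ we have $\|\zeta x\|_p\le sB^{1/p}/N\le1$, so $f$ is $1$-Lipschitz in each variable. Moreover,

$$\Phi_D(x)=\tfrac12\big\|\tfrac sN(v_1,\dots,v_B)-\zeta x\big\|_p,$$

and its minimum over $\mathcal X$ is zero.

Let $\hat v_t$ be a codeword nearest to block $t$ of $N\zeta\hat x/s$. Replacing the $s$ copies of $v_t$ by zeros gives a dataset independent of $v_t$. Group privacy and $\delta/\varepsilon\le\sqrt\delta\le e^{-w/2}$ therefore give

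$$\Pr(\hat v_t=v_t)\le e^{s\varepsilon}/K+se^{s\varepsilon}\delta\le e^{-w/16}+\tfrac w{16}e^{-7w/16}\le\tfrac12.$$

Let $W\le B$ count the wrongly decoded blocks, so $\mathbb EW\ge B/2$. Each such block of $N\zeta\hat x/s$ is at distance at least $1/4$ from $v_t$. Since $W^{1/p}\ge WB^{1/p-1}$,

$$\mathbb E\,\Phi_D(\hat x)\ge\frac s{8N}\,\mathbb EW^{1/p}\ge\frac{sB^{1/p}}{16N}\ge c\,\frac{d_1^{1/p}\Lambda^{1/q}}{N\varepsilon}.\qquad∎$$

### C.2 Proof of Theorem 5

Split the agents into two groups of size $m'=\lfloor m/2\rfloor$, giving any remaining agent fixed data. The first group's data depend on an index $j\in[K]$, and the second group's on a table $b\in\{0,1\}^K$. Each group also has a null input $\varnothing$.

The transcript density is a product of one factor per agent. This remains true when agents randomize their data independently. So it can be written as $P_{j,b}=q_j\,q'_b$.

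**Lemma 4.** *Suppose that, under every $P_{j,b}$, each of the events $\{q_j>Mq_\varnothing\}$ and $\{q'_b>Mq'_\varnothing\}$ has probability at most $\eta$. Let $j$ and $b$ be independent and uniform. Then the transcript laws conditioned on $b_j=0$ and on $b_j=1$ are within total variation distance $M^2/\sqrt K+2\eta$.*

*Proof.* The distance equals $\int\big|\mathbb E_{j,b}(-1)^{b_j}q_jq'_b\big|$. Let $\tilde q_j$ and $\tilde q'_b$ be the factors set to zero on their respective events. This truncation changes the integral by at most $2\eta$. By Cauchy–Schwarz and independence of the bits,

$$\big|\mathbb E_{j,b}(-1)^{b_j}\tilde q_j\tilde q'_b\big|\le Mq'_\varnothing\,\mathbb E_b\Big|\frac1K\sum_j(-1)^{b_j}\tilde q_j\Big|\le\frac{M^2}{\sqrt K}\,q_\varnothing q'_\varnothing .$$

Finally, $q_\varnothing q'_\varnothing$ integrates to one. ∎

**The loss.** Divide $Bw\le d_2$ coordinates of $y$ into blocks $y_1,\dots,y_B\in\mathbb R^w$, and put $\omega=B^{-1/2}$. Scale the code to Euclidean unit vectors $v_1,\dots,v_K$. Their pairwise inner products are at most $1/2$.

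A null record has loss zero. Index records $(t,j)$ and table records $(t,b)$ have the respective losses

$$x\big(\langle v_j,y_t\rangle-\tfrac34\omega\big),\qquad -x\max_{i:\,b_i=1}\big(\langle v_i,y_t\rangle-\tfrac12\omega\big)_+,$$

where an empty maximum is zero. These losses are linear in $x\in[0,1]$, concave in $y$, and $2$-Lipschitz in each variable.

Suppose that, for each block $t$, the first group holds $A$ copies of $(t,j_t)$ and the second holds $A'$ copies of $(t,b^t)$. All other records are null. Then $\Phi_D(x)=xV$ for a number $V$.

- If $b^t_{j_t}=0$ for all $t$, the choice $y_t=\omega v_{j_t}$ incurs no penalty. Hence $V\ge A\sqrt B/(4N)$.
- If $b^t_{j_t}=1$ for all $t$, put $u=\langle v_{j_t},y_t\rangle\le1$. Block $t$ contributes at most $A(u-\frac34\omega)-A'(u-\frac12\omega)_+$ to $NV$. Hence $V\le-A\sqrt B/(8N)$, provided that $A'=A$, or that $B=1$ and $A'\ge3A/4$.

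Draw a uniform bit. Then draw the pairs $(j_t,b^t)$ independently and uniformly, subject to every $b^t_{j_t}$ being equal to that bit. Guess the bit by $\mathbf 1\{\hat x>1/2\}$. Under the conditions above, a wrong guess costs excess risk at least

$$A\sqrt B/(16N).\tag{7}$$

If the two transcript laws are within total variation distance $1/2$, the guess is wrong with probability at least $1/4$.

**Part (a).** Take $B=1$, $w=d_2$ and $s_*=\sqrt{d_2/(4480\,m'\rho)}$.

- If $s_*\ge1$, give each agent $s=\min\{n,\lfloor s_*\rfloor\}$ copies of its group's record.
- If $s_*<1$, put $s=s_*$ and give each agent one copy independently with probability $s$.

Compare the transcript law with the law obtained when one agent's data are all null. We claim that the KL divergence is at most $7s^2\rho$. By joint convexity, we may fix the other agents' data. For $s\ge1$, the claim follows from group privacy. For $s<1$, let $Q_1$ and $Q_0$ be the laws with and without the copy. Then

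$$\mathrm{KL}\big(sQ_1+(1-s)Q_0\,\|\,Q_0\big)\le s^2\chi^2(Q_1\|Q_0)\le s^2(e^{2\rho}-1)\le7s^2\rho.$$

By the product structure, $\log(q_j/q_\varnothing)$ is the sum of these $m'$ single-agent log-likelihood ratios. Its mean under $P_{j,b}$ is therefore at most $7m's^2\rho\le d_2/640$. The negative part of a log-likelihood ratio has mean at most $1$. The same bounds hold for the second group.

By Markov's inequality, Lemma 4 applies with $\eta=1/10$ and $M=e^{d_2/64+10}$. The total variation distance is at most $e^{20-d_2/32}+1/5$, which is at most $1/2$ for large $d_2$.

If $s\ge1$, then $A=A'=m's$. If $s<1$, both counts are binomial with mean $m's\ge\sqrt{d_2/4480}$. For large $d_2$, Chebyshev's inequality puts both within $10\%$ of this mean with probability at least $19/20$, and then $A'\ge3A/4$.

In either case, (7) gives expected excess risk $\Omega(m's/N)=\Omega(s/n)$. Since $s\ge\frac12\min\{n,s_*\}$, part (a) follows.

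**Part (b).** Take $w=\lfloor\Lambda\rfloor$, $B=\lfloor d_2/w\rfloor$ and $A=A'=s=\lfloor w/(64\varepsilon)\rfloor$. Then $Bs\le n$. For $C\ge200$, the condition on $\delta$ ensures that $w\ge64$, $\delta\le\varepsilon^2$ and $e^{w/32}\ge16B$.

Fix all blocks but one, and let the null input erase that block's $s$ records. Group privacy holds with parameters $(s\varepsilon,\delta_s)$, where

$$\delta_s=se^{s\varepsilon}\delta\le\tfrac w{64}\,e^{w/64}e^{-w/2}\le e^{-w/32}.$$

Put $M=2e^{s\varepsilon}$. The event $O=\{q_j>Mq_\varnothing\}$ satisfies

$$P_{j,b}(O)\le e^{s\varepsilon}P_{\varnothing,b}(O)+\delta_s\le\tfrac12P_{j,b}(O)+\delta_s.$$

So it has probability at most $2\delta_s$, and the same holds for the second agent. By Lemma 4, flipping this block's bit changes the transcript law by at most

$$4e^{w/32}e^{-w/16}+4\delta_s\le8e^{-w/32}$$

in total variation. Flipping the $B$ blocks one at a time gives total distance at most $1/2$. By (7), the expected excess risk is at least

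$$\frac{s\sqrt B}{64N}\ \ge\ c\,\frac{\sqrt{d_2\Lambda}}{n\varepsilon}.\qquad∎$$
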